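# Tight limits of few-pass top-eigenvector approximation for nonnegative matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized SVD with $d$ columns and $q$ iterations attains a fraction $\Omega((d/n)^{1/(2q+1)})$ of the top eigenvalue of a positive semidefinite matrix. Tzeng et al. (2022) proved this and asked what the best algorithm can attain with a fixed number of passes and linear space. We answer the question, up to logarithmic factors, for symmetric matrices with nonnegative entries given by additive updates. No one-pass algorithm with $nd$ bits attains a fraction above $O((d^2/n)^{1/8})$, even on unweighted graphs, and we give an algorithm that matches this bound. With a second pass, known sampling methods give $1-\varepsilon$. We also study algorithms that, like randomized SVD, only multiply the input by test matrices. For a single product, $\tilde\Theta(\sqrt n)$ columns are necessary and sufficient to attain $1-\varepsilon$. For any constant number $q$ of products, $\tilde O(n^{2/(q(q+1))})$ columns suffice.

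## 1 INTRODUCTION

Many spectral methods need only one vector with a large Rayleigh quotient, and run on matrices that can be read only a few times. For a symmetric $n\times n$ matrix $A$ with largest eigenvalue $\lambda_1>0$, the quality of an output $\hat u$ is
$$R(\hat u)=\frac{\hat u^TA\hat u}{\lambda_1\,\hat u^T\hat u}.$$

Tzeng et al. (2022) showed that the randomized SVD (RSVD) of Halko et al. (2011) attains $R(\hat u)=\Omega((d/n)^{1/(2q+1)})$ on positive semidefinite (p.s.d.) matrices. They also proposed RandSum, which uses Bernoulli columns to exploit correlation between the top eigenvector and the all-ones vector. They left open the limit for arbitrary algorithms with a fixed number of passes and $O(n)$ space.

RandSum suggests asking this question for matrices with nonnegative entries, where the correlation is always positive. Examples include **(1)** adjacency matrices, whose top eigenvector measures centrality; **(2)** bipartite representations of directed graphs, where the problem relaxes directed densest subgraph; and **(3)** most kernel and similarity matrices.

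A better test distribution alone does not help on this class (Remark 1). We show that other algorithms do much better, and we determine the limit. With one pass and $\tilde O(nd)$ bits, the optimal ratio is
$$\tilde\Theta\big((d^2/n)^{1/8}\big),\qquad 1\le d\le\sqrt n$$
(Theorems 1 and 2). The algorithm needs no assumption on the spectrum. The lower bound holds for unweighted graphs, and a version of it holds for linear sketches in exact arithmetic. With two passes, known sampling methods give $1-\varepsilon$ in near-linear space (Proposition 1). So for near-linear space the answer is $\tilde\Theta(n^{-1/8})$ with one pass and $1-o(1)$ with more.

The obstruction is a star hidden in a sparse graph. Its center is easy to identify at the end of the pass, but by then it is too late to record its leaves. The exponent $1/8$ balances two responses: use the leaves that happened to be sampled, or use all vertices.

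We then restrict the algorithm to block products $AS$, the only access that RSVD and RandSum use. One product of width $\tilde O(\sqrt n)$ gives $R(\hat u)\ge1-\varepsilon$ (Theorem 3), and Theorem 2 shows that this width is optimal. With $q$ products, width $\tilde O(n^{2/(q(q+1))})$ suffices (Theorem 4). For constant $q$, RSVD needs width $\Omega(n)$ to reach a constant ratio on the same class.

## 2 RELATED WORK

For matrices with entries of both signs, Simchowitz et al. (2018) proved that $\Omega(\ln n)$ adaptive matrix-vector products are needed for a ratio close to one. Kacham and Woodruff (2023) showed that recovering a planted spike with $n^{2-\Omega(1)}$ linear measurements per round takes $\Omega(\ln n/\ln\ln n)$ rounds. Both use centered Gaussian noise. Theorem 3 shows that the second bound has no analogue for nonnegative matrices.

The density of the directed densest subgraph is within a factor $O(\ln n)$ of the top singular value (Kannan and Vinay, 1999). Esfandiari et al. (2016) find a near-optimal subgraph in one pass with deletions, using $\tilde O(n^{3/2})$ space. Mitrović et al. (2025) note that this approach loses a factor $\tilde\Omega(n^{1/6})$ in near-linear space. For streams of edge insertions, Mitrović and Pan (2026) obtain $1-\varepsilon$ in one pass and near-linear space. Our Corollary 1 shows that space $n^{3/2}$ is necessary once deletions are allowed.

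The closest lower bound is that of Konrad (2021), for listing many neighbors of a high-degree vertex. We borrow from it, and from Dark and Konrad (2020), the idea of using deletions to hide which part of a random matrix matters. That bound requires every listed vertex to be a true neighbor. Ours must handle arbitrary real vectors and control the spectrum of the rest of the graph. For exact arithmetic we use Gaussian edge weights, as do Chen et al. (2022), and the leverage-score argument of Cohen et al. (2015).

On the algorithmic side, Proposition 1 is an application of the entrywise sampling of Achlioptas et al. (2013) and Braverman et al. (2021). Backurs et al. (2021) analyze a power method for nonnegative kernel matrices in which each product is overestimated. In our iteration, part of every row may be lost adversarially at every step. To our knowledge, neither the one-pass trade-off nor the widths in Theorems 3 and 4 were known.

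## 3 PRELIMINARIES

Throughout, $A\neq0$ is symmetric with nonnegative entries and $n$ is sufficiently large. Thus $\lambda_1=\|A\|$, and there is a unit top eigenvector $u_1\ge0$. Inequalities between vectors or matrices are entrywise. Unmarked norms are Euclidean or spectral. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln n$ and, where relevant, of $1/\varepsilon$.

We write $\mathbf 1_T$ for the indicator of $T\subseteq[n]$, and $t_+=\max\{t,0\}$. Put
$$r=A\mathbf 1,\qquad W=\mathbf 1^TA\mathbf 1,\qquad \beta=\|r\|/\sqrt n.$$
Then $W/n\le\beta\le\lambda_1\le\beta\sqrt n$.

**Definition 1 (access models).** In a *stream*, an integer matrix $A$ is the sum of $\mathrm{poly}(n)$ symmetric entry updates, each of either sign and of size $\mathrm{poly}(n)$. Memory is counted in bits. A *linear measurement* is the exact value of a linear function of a real matrix $A$. A *block product of width $d$* returns $AS$ for a chosen $S\in\mathbb R^{n\times d}$, and so consists of $nd$ linear measurements.

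We use three known facts. Lemmas 1 and 3 are proved in Appendix A for completeness.

**Lemma 1** (Kannan and Vinay, 1999). *Let $\rho=\max \mathbf 1_U^TA\mathbf 1_T/\sqrt{|U||T|}$ over nonempty $U,T$. Then $\rho\ge\lambda_1/(1+\ln n)$.*

**Lemma 2** (Jayaram and Woodruff, 2018). *Let $f$ be a nonzero integer vector of dimension $\mathrm{poly}(n)$ given by a stream. For every constant $c$, one pass and $\mathrm{polylog}(n)$ bits suffice to draw an index whose law is within total variation distance $n^{-c}$ of $(|f_e|/\|f\|_1)_e$.*

**Lemma 3** (cf. Russo and Zou, 2016). *Let $z\in\{0,1\}^m$ have independent Bernoulli$(p)$ entries, and let $v$ be a random vector with $\|v\|\le1$. With information measured in nats,*
$$\mathbb E|\langle z,v\rangle|\le p\sqrt m+\sqrt{(I(z;v)+\ln2)/2}.$$

A *sample of unit $\tau$* consists of $\mathrm{Poisson}(W/\tau)$ independent draws of a position $(i,j)$ with probability $A_{ij}/W$. Its count matrix $N$ has independent entries $N_{ij}\sim\mathrm{Poisson}(A_{ij}/\tau)$.

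## 4 THE OPTIMAL RATIO IN STREAMS

In this section $1\le d\le\sqrt n$, and
$$\theta=(d^2/n)^{1/8},\qquad L=\lceil8\ln n\rceil.$$
Algorithm 1 first finds a set $T$ whose columns often hit the same rows. It then multiplies $\mathbf 1_T$ by a fresh sample of $A$.

> **Algorithm 1:** OnePass$(A,d)$
>
> 1. During the pass, compute $r$ and draw independent samples: $N^{(\ell)}$ of unit $\tau_\ell=2^\ell W/(24Ln)$ for $0\le\ell\le\log_2n$, and $N$ of unit $\tau=W/(nd)$.
> 2. Let $F_\ell(T)=\sum_i\big((N^{(\ell)}\mathbf 1_T)_i-1\big)_+$. Take the largest $\ell$ for which some nonempty $T$ has $F_\ell(T)\ge L|T|$. For such a $T$, set $x=\mathbf 1_T/\sqrt{|T|}$.
> 3. Set $y=\tau Nx$.
> 4. Return $\hat u=\mathbf 1/\sqrt n+r/\|r\|+x+y/\|y\|$, omitting any undefined term.

The expected sample sizes do not depend on $W$ and sum to $O(nL+nd)$. By Lemma 2, Step 1 takes $\tilde O(nd)$ bits, with negligible error probability. Step 2 takes polynomial time, because
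$$F_\ell(T)-L|T|=\max_U\big(\mathbf 1_U^TN^{(\ell)}\mathbf 1_T-|U|-L|T|\big),$$
and maximizing this with one index forced into $T$ is a minimum-cut problem.

### 4.1 Analysis of OnePass

**Theorem 1.** *With probability at least $0.9$, Algorithm 1 returns a vector with*
$$R(\hat u)=\Omega\big((d^2/n)^{1/8}/\ln^{3/2}n\big).$$

The proof uses the following lemma, proved in Appendix A.

**Lemma 4.** *With probability $1-O(n^{-2})$, Step 2 finds a vector $x$ with $\|Ax\|=\Omega(\lambda_1/\ln^{3/2}n)$.*

*Proof of Theorem 1.* Condition on such an $x$ and put $\nu=\|Ax\|$. The output is a sum of at most four nonnegative unit vectors. Hence any two of them, $a$ and $b$, give $R(\hat u)\ge a^TAb/(8\lambda_1)$. The first two have $a^TAb=\beta$, so we are done if $\beta\ge\theta\nu/100$.

Otherwise $\tau\le\beta/d\le\nu/100$. We have $\mathbb E\,y^TAx=\nu^2$. Since $0\le x_j\le1$,
$$\operatorname{Var}(y^TAx)=\tau\sum_{i,j}A_{ij}x_j^2(Ax)_i^2\le\tau\sum_i(Ax)_i^3\le\tau\nu^3.$$
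By Chebyshev's inequality, $y^TAx\ge\nu^2/2$ with probability at least $0.96$. Next, using $\sqrt n/d=\theta^{-4}$,
$$\mathbb E\|y\|^2=\nu^2+\tau\sum_jr_jx_j^2\le\nu^2+\frac{\beta^2\sqrt n}{d}\le\frac{2\nu^2}{\theta^2}.$$
By Markov's inequality, $\|y\|^2\le50\nu^2/\theta^2$ with probability at least $0.96$. On both events, $y^TAx/\|y\|\ge\theta\nu/15$. ∎

**Remark 1.** No test distribution gives RSVD this guarantee. Let $\alpha=(d/n)^{1/(2q+1)}$, and let $A$ be diagonal with $A_{ii}=1$ and all other diagonal entries $\alpha$. The proof of Theorem 2 of Tzeng et al. shows that $R(\hat u)\le\alpha+\alpha^{-2q}\|Pe_i\|^2$, where $P$ projects onto the range of the test matrix. Some $i$ has $\mathbb E\|Pe_i\|^2\le d/n$, and then $\mathbb E R(\hat u)\le2\alpha$.

**Remark 2.** If $A$ is also p.s.d., then $x^TAx\ge\|Ax\|^2/\lambda_1$. Algorithm 1 then attains $\Omega(1/\ln^3n)$ with $d=1$. A matching lower bound must therefore use indefinite matrices.

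### 4.2 A lower bound for all algorithms

**Theorem 2.** *Let $1\le d\le\sqrt n$.*

*(a) There is a distribution over streams of edge insertions and deletions in a simple bipartite graph on which every one-pass algorithm with $nd$ bits has, with probability at least $0.99$,*
$$R(\hat u)=O\big((d^2/n)^{1/8}\big).$$

*(b) There is a distribution over real nonnegative symmetric matrices on which every algorithm that takes $nd$ non-adaptive linear measurements has, with probability at least $0.99$,*
$$R(\hat u)=O\big((d^2/n)^{1/8}\sqrt{\ln n}\big).$$

*Proof.* Fix the algorithm's random bits. Put $k=\lfloor\sqrt{n/2}\rfloor$, $m=k^2$ and $p=\theta^2$. Then
$$pk=\Omega(n^{1/4}),\qquad nd/k=\Theta\big((pk)^2\big).\tag{1}$$
Designate $m$ vertices as hubs and $m$ others as leaves. In both parts, $A$ is the sum of a background $A_0$ and a star. The star joins a uniformly random hub $J$ to the leaves indicated by $z\sim\mathrm{Bernoulli}(p)^m$.

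By nonnegativity and a Chernoff bound, $\lambda_1\ge\|z\|\ge\theta k/\sqrt2$ with probability $1-o(1)$. Normalize $\hat u$ to unit length, and let $v$ be its restriction to the leaves. Then
$$\hat u^TA\hat u\le\|A_0\|+2|\langle z,v\rangle|.$$
It suffices to show
$$\|A_0\|=O(\sigma pk)\ \text{ with probability }1-o(1),\qquad I(z;v)=O\big((\sigma pk)^2\big),\tag{2}$$
with $\sigma=1$ in (a) and $\sigma=\sqrt{\ln n}$ in (b). Indeed, Lemma 3 and Markov's inequality then give, with probability at least $0.99$,
$$\hat u^TA\hat u=O(\sigma pk)=O(\sigma\theta\|z\|).\tag{3}$$

*Part (a).* Let $B\sim\mathrm{Bernoulli}(p)^{m\times m}$, with rows indexed by hubs and columns by leaves. Split the leaves into $k$ blocks of size $k$. Write $B_{i,c}$ for the part of row $i$ in block $c$, and $B_{i,-c}$ for the rest of that row. Each hub $i$ independently picks a uniform block $b_i$.

The stream first inserts all edges of $B$. Then, for each hub $i\ne J$, it deletes the edges of $B_{i,-b_i}$. Both phases use lexicographic order. Thus $z=B_J$, and $A_0$ consists of the blocks kept by the other hubs.

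In $A_0$, a hub $i\neq J$ has degree $\mathrm{Bin}(k,p)$ and a leaf has degree $\mathrm{Bin}(m-1,p/k)$. By (1), all degrees are at most $2pk$ with probability $1-o(1)$, and then $\|A_0\|\le2pk$.

Let $\Pi$ be the memory state after the insertions. It is a function of $B$. Define
$$Y_j=(b_i,B_{i,-b_i})_{i\ne j},\qquad Z=(b_i,B_{i,-b_i})_{i\in[m]}.$$
The output is a function of $(\Pi,J,Y_J)$, and $z$ is independent of $(J,Y_J)$. Therefore
$$I(z;v)\le\frac1m\sum_jI(B_j;\Pi\mid Y_j).$$
The blocks of row $j$ are independent of each other and of $Y_j$. The chain rule gives
$$I(B_j;\Pi\mid Y_j)\le\sum_{c=1}^kI(B_{j,c};\Pi\mid B_{j,-c},Y_j)=k\,I(B_{j,b_j};\Pi\mid Z).$$
The equality holds because $b_j$ is uniform and independent of $B$ and the other $b_i$. Given $Z$, the $m$ blocks $B_{j,b_j}$ are independent, so
$$\sum_jI(B_{j,b_j};\Pi\mid Z)\le H(\Pi)\le nd.$$
Hence $I(z;v)\le knd/m=nd/k$, and (1) gives (2).

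*Part (b).* Let $h=\lceil pkm\rceil$ and $\gamma=4\sqrt{\ln n}$. Independently of $J$ and $z$, draw $h$ independent uniform hub–leaf pairs $e_1,\dots,e_h$. Form $A_0$ by adding weight $\gamma+g_t$ to $e_t$, where the $g_t$ are independent standard Gaussians.

With probability $1-o(1)$, all these weights lie in $[0,2\gamma]$ and every vertex lies in at most $2pk$ pairs. Then $\|A_0\|\le4\gamma pk$. Replacing negative weights by zero changes the input with probability $o(1)$, so we may analyze the untruncated input.

Let $s_e\in\mathbb R^{nd}$ be the vector of measurements of the unit edge $e$. Condition on $J,e_1,\dots,e_h$. Up to a known shift, the algorithm observes
$$\sum_jz_js_{(J,j)}+\mathcal N(0,\Gamma),\qquad\Gamma=\sum_ts_{e_t}s_{e_t}^T.$$
Put $\xi_j=s_{(J,j)}^T\Gamma^+s_{(J,j)}$ if $s_{(J,j)}\in\operatorname{range}(\Gamma)$, and $\xi_j=\infty$ otherwise.

Reveal the bits $z_j$ with $\xi_j>1$. Each has entropy at most $p\ln(e/p)=O(p\ln n)$. The information about the remaining bits is at most the expected divergence from the Gaussian obtained by replacing those bits by $p$. This divergence equals $\frac12p(1-p)\sum_{\xi_j\le1}\xi_j$. Averaging over the conditioning,
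$$I(z;v)\le O(p\ln n)\;\mathbb E\sum_j\min\{1,\xi_j\}.$$

For a uniform leaf $j$, the $h+1$ pairs $(J,j),e_1,\dots,e_h$ are independent and identically distributed. The leverage score of $s_{(J,j)}$ among their measurement vectors is $\xi_j/(1+\xi_j)$, read as $1$ if $\xi_j=\infty$. Leverage scores sum to the rank, which is at most $nd$. By symmetry,
$$\mathbb E\sum_j\min\{1,\xi_j\}\le\frac{2m\,nd}{h+1}\le\frac{2nd}{pk}.$$
Thus $I(z;v)=O((nd/k)\ln n)$, and (1) gives (2). ∎

**Remark 3.** The bound persists under Assumption 1 of Tzeng et al. with $q=1$, namely $\sum_{i\ge2}\lambda_i^3\ge\kappa\sum_{i\ge2}|\lambda_i|^3$. Add $\lceil4pk\rceil I$ to the matrix in (a), which preserves (3). When $\|A_0\|\le2pk$, all eigenvalues but one are at least $2pk$, and the last is at least $-k$. Since $np^3\to\infty$, the assumption holds with $\kappa=1-o(1)$.

**Corollary 1.** *There is a constant $c>0$ such that, for $1\le\alpha\le cn^{1/8}$, finding an $\alpha$-approximate directed densest subgraph with probability $0.1$ in one pass with deletions requires $\Omega(n^{3/2}/\alpha^4)$ bits.*

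*Proof.* Direct the edges in (a) from hubs to leaves. The star has density $\|z\|$. From an output $(U,T)$, form $\mathbf 1_U/\sqrt{|U|}+\mathbf 1_T/\sqrt{|T|}$. Its Rayleigh quotient is at least half the density of $(U,T)$. By (3), $1/\alpha=O(\theta)$, that is, $d=\Omega(\sqrt n/\alpha^4)$. ∎

### 4.3 Two or more passes

**Proposition 1.** *Two passes and $n\varepsilon^{-2}\mathrm{polylog}(n)$ bits give $R(\hat u)\ge1-\varepsilon$ with high probability.*

The first pass computes $r$. The second samples entries essentially as in Braverman et al. (2021), and nonnegativity bounds the variance through $\|r\|^2\le n\lambda_1^2$. The calculation is in Appendix A.

## 5 EXTENSION: ACCESS BY BLOCK PRODUCTS

Algorithm 1 draws more samples from heavier rows, whereas a block product takes the same $d$ measurements of every row. We now show that block products nevertheless attain $1-\varepsilon$ at the smallest width allowed by Theorem 2. In this section $A$ has arbitrary nonnegative real entries.

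**Theorem 3.** *One block product of width $\sqrt n\cdot\mathrm{poly}(\ln n/\varepsilon)$ gives $R(\hat u)\ge1-\varepsilon$ with probability $1-O(1/n)$. Conversely, attaining any positive constant ratio with probability $0.1$ from one product requires width $\Omega(\sqrt n/\ln^2n)$.*

**Theorem 4.** *For $2\le q\le\ln n$, a sequence of $q$ adaptive block products of width*
$$n^{\frac{2}{q(q+1)}}\,(\ln n)^{O(q)}\,\mathrm{poly}(1/\varepsilon)$$
*gives $R(\hat u)\ge1-\varepsilon$ with probability $1-O(1/n)$.*

We may assume $\varepsilon\ge1/n$, since otherwise the width allows $S=I$. The first test matrix contains the column $\mathbf 1$, which reveals $r$ and $\beta$. We discard all zero rows and columns of $A$.

### 5.1 Trimmed products

**Definition 2.** Let $\mathcal P$ be a partition of the indices, let $C(j)$ be the class of $j$, and put
$$M(i,j)=\sum_{j'\in C(j)}A_{ij'}.$$
For $D\ge2$, let $\mathcal E$ be the set of matrices $E$, not necessarily symmetric, with $0\le E\le A$ and $\sum_{j'\in C(j)}E_{ij'}\le M(i,j)/D$ for all $i,j$. The *trimmed product* with a vector $y\ge0$ is
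$$\Phi(y)_i=\min_{E\in\mathcal E}\big((A-E)y\big)_i.$$

The rows of $E$ are constrained separately, so one $E$ attains all these minima. The map $\Phi$ is monotone and positively homogeneous, and it sends positive vectors to positive vectors. The next lemma, proved in Appendix B, says that a test matrix chosen without knowledge of $y$ recovers at least the trimmed product.

**Lemma 5.** *For $1/n^2\le\varepsilon\le1$, there is a random matrix $S$ of width $|\mathcal P|D\cdot\mathrm{poly}(\ln n/\varepsilon)$, whose law depends only on $\mathcal P,D,\varepsilon$, with the following property. For each fixed $A$ and $y\ge0$, one can compute from $S$, $AS$ and $y$ a vector $\Psi(y)$ such that, with probability $1-n^{-5}$,*
$$\Phi(y)\le\Psi(y)\le(1+\varepsilon)Ay.$$

Placing $K$ independent copies of $S$ side by side, one block product supports $K$ successive evaluations $\Psi_0,\dots,\Psi_{K-1}$. Each input may depend on the earlier outputs.

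A small error in norm could erase the initial overlap with $u_1$ in an ordinary power iteration. The next lemma rules this out for trimming errors. It combines a standard device of nonlinear Perron–Frobenius theory (see Gaubert and Gunawardena, 2004) with a symmetrization argument (cf. Schwenk, 1986).

**Lemma 6.** *Let $y_0=\mathbf 1,y_1,\dots,y_K$ be positive vectors with $y_{k+1}\ge\Phi(y_k)$. Put $\mu=\|y_K\|_\infty^{1/K}$ and $x=\min_{0\le k<K}y_k/\mu^k$, entrywise. Then*
$$\Phi(x)\le\mu x,\qquad\mu\ge\lambda_1-2\max_{E\in\mathcal E}\|E\|.$$

*Proof.* Monotonicity gives $\Phi(x)\le\mu\cdot y_k/\mu^k$ for $1\le k\le K$. Since $y_K/\mu^K\le y_0$, this also holds for $k=0$. This proves the first claim.

Choose $E$ with $\Phi(x)=(A-E)x$. Let $G$ be the entrywise minimum of $A-E$ and its transpose. Then $G$ is symmetric and nonnegative, $Gx\le\mu x$, and $G\ge A-E-E^T$. Writing $u=u_1$,
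$$\mu\ge\sum_iu_i^2\frac{(Gx)_i}{x_i}=\frac12\sum_{i,j}G_{ij}\Big(u_i^2\frac{x_j}{x_i}+u_j^2\frac{x_i}{x_j}\Big)\ge u^TGu\ge\lambda_1-2\|E\|.\qquad∎$$

### 5.2 One product

**Lemma 7.** *Suppose we know a partition $\mathcal P$ and a number $\chi\ge1$ such that $\sum_iA_{ij}M(i,j)\le\chi\lambda_1^2$ for every $j$. Then one block product of width $|\mathcal P|^2\chi\cdot\mathrm{poly}(\ln n/\varepsilon)$ gives $R(\hat u)\ge1-\varepsilon$ with probability $1-O(n^{-2})$.*

*Proof.* We obtain $1-8\varepsilon$ for $\varepsilon\le1/8$, which suffices after rescaling. Take $D=|\mathcal P|\chi/\varepsilon^2$. For $E\in\mathcal E$, apply Cauchy–Schwarz first across the classes and then within each class:
$$\|Ey\|^2\le\frac{|\mathcal P|}{D}\sum_{i,j}M(i,j)A_{ij}y_j^2\le\varepsilon^2\lambda_1^2\|y\|^2.$$

Set $K=\lceil\ln n/\varepsilon\rceil$, $y_0=\mathbf 1$ and $y_{k+1}=\Psi_k(y_k)$. By Lemma 6, $\|y_K\|\ge((1-2\varepsilon)\lambda_1)^K$. Choose $k$ maximizing $\|y_{k+1}\|/\|y_k\|$, and let $a,b$ be the unit vectors along $y_k,y_{k+1}$. Since $0\le y_{k+1}\le(1+\varepsilon)Ay_k$,
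$$b^TAa\ge\frac{\|y_{k+1}\|}{(1+\varepsilon)\|y_k\|}\ge\frac{(1-2\varepsilon)n^{-1/(2K)}}{1+\varepsilon}\lambda_1\ge(1-4\varepsilon)\lambda_1.$$
Return $\hat u=a+b$. Using $\|a+b\|^2+\|a-b\|^2=4$,
$$\hat u^TA\hat u=4b^TAa+(a-b)^TA(a-b)\ge\lambda_1\big(\|\hat u\|^2-16\varepsilon\big).$$
Finally, $\|\hat u\|^2\ge2$ because $a,b\ge0$. ∎

*Proof of Theorem 3.* For the partition with a single class,
$$\sum_iA_{ij}M(i,j)=(A^2\mathbf 1)_j\le\lambda_1^2\sqrt n.$$
Apply Lemma 7 with $\chi=\sqrt n$. The converse is Theorem 2(b). ∎

### 5.3 Several products

The first $q-1$ products are spent on finding a better partition. We measure progress by
$$H(i,j)=M(i,j)M(j,i)/\lambda_1^2,$$
which cannot increase when the partition is refined.

**Lemma 8.** *Given $\mathcal P$ and $D\ge1$, one block product of width $|\mathcal P|D\cdot\mathrm{polylog}(n)$ suffices to split each class into $O(\ln^2n)$ parts so that, with probability $1-O(n^{-4})$, the new partition satisfies*
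$$H'(i,j)\le\max\{H(i,j)/D,\ 300\}\qquad\text{for all }i,j.$$

*Proof.* Use Lemma 5 with trimming parameter $2D$ and $\varepsilon=1$. Set $K=\lceil\log_2n\rceil$, $y_0=\mathbf 1$ and $y_{k+1}=\Psi_k(y_k)+\beta y_k$. Then
$$\beta^k\mathbf 1\le y_k\le(2A+\beta I)^k\mathbf 1.$$
The quantities in Lemma 6 therefore satisfy $\beta\le\mu\le3\sqrt2\,\lambda_1$ and $(5\sqrt n)^{-K}\le x_j\le1$. Split each class according to $\lfloor\log_2x_j\rfloor$, which takes $O(\ln^2n)$ values.

On the new class of $j$, every entry of $x$ is at least $x_j/2$. Hence
$$\mu x_i\ge\Phi(x)_i\ge\Big(M'(i,j)-\frac{M(i,j)}{2D}\Big)\frac{x_j}{2}.$$
So either $M'(i,j)\le M(i,j)/D$, or $M'(i,j)\le4\mu x_i/x_j$. If the first alternative holds for $(i,j)$ or for $(j,i)$, then $H'(i,j)\le H(i,j)/D$. Otherwise the ratios $x_i/x_j$ and $x_j/x_i$ cancel, and $H'(i,j)\le16\mu^2/\lambda_1^2\le300$. ∎

On its own, Lemma 8 leads to width $n^{O(1/q)}$. The second factor of $q$ comes from also splitting by the ordinary power iterates.

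> **Algorithm 2:** Refine$(A,q,\varepsilon)$
>
> 1. Set $D=n^{2/(q(q+1))}$ and $v_0=\mathbf 1$. Let $\mathcal P_0$ have a single class.
> 2. For $t=1,\dots,q-1$, use one product to apply Lemma 8 to $\mathcal P_{t-1}$ and to compute $v_t=(A+\beta I)v_{t-1}$. Split the resulting classes by $\lfloor\log_2v_t(j)\rfloor$ to obtain $\mathcal P_t$.
> 3. Use the last product to apply Lemma 7 to $\mathcal P_{q-1}$, with $\chi=300D|\mathcal P_{q-1}|$.

*Proof of Theorem 4.* The entries of $v_t$ lie between $\beta^t$ and $(2\lambda_1)^t\sqrt n$, so they fall into $O(t\ln n)$ dyadic ranges. Thus $|\mathcal P_t|=(\ln n)^{O(t)}$, and the widths are as claimed. It remains to justify the value of $\chi$.

Let $M_t,H_t$ refer to $\mathcal P_t$, and define $v_q=(A+\beta I)v_{q-1}$ for the analysis. Fix $i,j$. Since $v_t$ varies by a factor of at most two on each class of $\mathcal P_t$, we have $v_{t+1}(i)\ge M_t(i,j)v_t(j)/2$. Multiplying by the same inequality for $(j,i)$,
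$$v_{t+1}(i)v_{t+1}(j)\ge\tfrac14\lambda_1^2H_t(i,j)\,v_t(i)v_t(j).$$
As $v_q(i)v_q(j)\le(2\lambda_1)^{2q}n$, it follows that
$$\prod_{t=0}^{q-1}H_t(i,j)\le16^qn=16^qD^{q(q+1)/2}.\tag{4}$$

Suppose $H_{q-1}(i,j)>300$. Then every $H_t(i,j)$ exceeds $300$, and Lemma 8 gives $H_t(i,j)\ge D^{q-1-t}H_{q-1}(i,j)$. Substituting in (4) yields $H_{q-1}(i,j)\le16D$. In either case $H_{q-1}(i,j)\le300D$. Therefore
$$\sum_iA_{ij}M_{q-1}(i,j)\le300D\lambda_1^2\sum_{i:A_{ji}>0}\frac{A_{ji}}{M_{q-1}(j,i)}\le300D|\mathcal P_{q-1}|\,\lambda_1^2,$$
since each class contributes at most one to the middle sum. ∎

## 6 CONCLUSION

For nonnegative matrices under additive updates, we determined the best ratio for every fixed number of passes, up to logarithmic factors. It is $(d^2/n)^{1/8}$ with one pass and $nd$ bits, and arbitrarily close to one with two passes. We also showed that a single block product reaches a constant ratio exactly when its width is about $\sqrt n$.

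Our algorithms rely on nonnegativity, so they do not settle the question for signed matrices. Two problems about block products also remain open. We do not know the best ratio for one product of width much smaller than $\sqrt n$. We also have no lower bound for $q\ge2$ products, so the exponent in Theorem 4 may not be optimal.

## References

- D. Achlioptas, Z. Karnin, E. Liberty (2013). Near-optimal entrywise sampling for data matrices. *NeurIPS*.
- A. Andoni (2017). High frequency moments via max-stability. *ICASSP*.
- A. Backurs, P. Indyk, C. Musco, T. Wagner (2021). Faster kernel matrix algebra via density estimation. *ICML*.
- V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir (2021). Near-optimal entrywise sampling of numerically sparse matrices. *COLT*.
- Y. Chen, S. Khanna, H. Li (2022). On weighted graph sparsification by linear sketching. *FOCS*.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
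- G. Cormode, S. Muthukrishnan (2005). An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*.
- J. Dark, C. Konrad (2020). Optimal lower bounds for matching and vertex cover in dynamic graph streams. *CCC*.
- H. Esfandiari, M. Hajiaghayi, D. Woodruff (2016). Applications of uniform sampling: densest subgraph and beyond. *SPAA*.
- S. Gaubert, J. Gunawardena (2004). The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. AMS*.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- R. Jayaram, D. Woodruff (2018). Perfect $L_p$ sampling in a data stream. *FOCS*.
- P. Kacham, D. Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- R. Kannan, V. Vinay (1999). Analyzing the structure of large graphs. Manuscript.
- C. Konrad (2021). Frequent elements with witnesses in data streams. *PODS*.
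- S. Mitrović, T. Pan (2026). Sparsification framework for directed densest subgraph. arXiv:2610.00846.
- S. Mitrović, T. Pan, M. Qaempanah, M. A. Raeisi (2025). New parallel and streaming algorithms for directed densest subgraph. arXiv:2509.21729.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- A. Schwenk (1986). Tight bounds on the spectral radius of asymmetric nonnegative matrices. *Linear Algebra Appl.*
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- R.-C. Tzeng, P.-A. Wang, F. Adriaens, A. Gionis, C.-J. Lu (2022). Improved analysis of randomized SVD for top-eigenvector approximation. *AISTATS*.

## A Proofs for streams

**Proof of Lemma 1.** Sort the entries of $u=u_1$ in decreasing order, and let $T_t=\{i:u_i>t\}$. Since $u=\int_0^\infty\mathbf 1_{T_t}\,dt$,
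$$\lambda_1\le\rho\Big(\int_0^\infty\sqrt{|T_t|}\,dt\Big)^2=\rho\Big(\sum_iu_i\big(\sqrt i-\sqrt{i-1}\big)\Big)^2\le\rho\sum_{i=1}^n\frac1i.\qquad∎$$

**Proof of Lemma 3.** Put $X=\langle z-p\mathbf 1,v\rangle$. If $z$ and $v$ were independent, Hoeffding's lemma would give $\mathbb Ee^{t|X|}\le2e^{t^2/8}$. The Donsker–Varadhan inequality therefore gives $t\,\mathbb E|X|\le I(z;v)+\ln2+t^2/8$ under the true joint law. Optimize over $t>0$ and use $|\langle p\mathbf 1,v\rangle|\le p\sqrt m$. ∎

**Proof of Lemma 4.** For fixed $\ell$ and $T$, the counts $c_i=(N^{(\ell)}\mathbf 1_T)_i$ are independent Poisson variables with means $\mu_i=(A\mathbf 1_T)_i/\tau_\ell$.

*(i) Every accepted set has a large image.* Direct calculation gives
$$\mathbb Ee^{(c_i-1)_+}=(1-e^{-1})e^{-\mu_i}+e^{-1}e^{(e-1)\mu_i}.$$
This is the moment generating function, at $\mu_i$, of a centered variable with values $-1$ and $e-1$. By Hoeffding's lemma it is at most $e^{e^2\mu_i^2/8}\le e^{\mu_i^2}$. So if $\sum_i\mu_i^2\le L|T|/2$, then
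$$\mathbb P\big[F_\ell(T)\ge L|T|\big]\le e^{-L|T|/2}\le n^{-4|T|}.$$
Take a union bound over $\ell$ and $T$. With probability $1-O(n^{-2})$, every set accepted at any level $\ell$ satisfies
$$\|A\mathbf 1_T\|^2\ge\tau_\ell^2L|T|/2.\tag{5}$$

*(ii) Some set is accepted at a high level.* Since $W/n\le\rho\le W$, some level has $\rho/(48L)<\tau_\ell\le\rho/(24L)$. Let $(U,T)$ attain $\rho$. By symmetry we may take $|T|\le|U|$.

For each $i\in U$ with $\mu_i>0$, split $c_i$ into $\lceil\mu_i\rceil$ independent Poisson variables of equal mean. The number of pieces that are at least $2$ is at most $(c_i-1)_+$. A piece of mean $s\le1$ is at least $2$ with probability at least $s^2/6$. So $F_\ell(T)$ dominates a sum of independent Bernoulli variables whose mean is at least
$$\sum_{i\in U}\frac{\mu_i^2}{6(1+\mu_i)}\ge\frac{|U|}{12}\min\{\bar\mu,\bar\mu^2\}\ge2L|T|.$$
Here $\bar\mu=(\rho/\tau_\ell)\sqrt{|T|/|U|}$ is the average of the $\mu_i$ over $U$, and the first step uses Jensen's inequality. By a Chernoff bound, $T$ is accepted with probability at least $1-e^{-L/4}\ge1-n^{-2}$.

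The level chosen by the algorithm thus has $\tau_\ell>\rho/(48L)$. Now (5) and Lemma 1 give
$$\|Ax\|\ge\frac{\rho}{48\sqrt{2L}}=\Omega\big(\lambda_1/\ln^{3/2}n\big).\qquad∎$$

**Proof of Proposition 1.** We may assume $\varepsilon\ge1/n$, since otherwise $A$ can be stored. After the first pass, put $w_{ij}=r_i+r_j+\lceil\beta\rceil$ and
$$Q=\sum_{i,j}A_{ij}w_{ij}\le3n\lceil\beta\rceil^2.$$
As $A$ is a nonzero integer matrix, $\lambda_1\ge1$ and $\lceil\beta\rceil\le2\lambda_1$. In the second pass, use Lemma 2 to draw $(i,j)$ with probability $A_{ij}w_{ij}/Q$, and set $X=(Q/w_{ij})e_ie_j^T$.

Then $\mathbb EX=A$ and $\|X\|\le6n\lambda_1$. Both $\mathbb EXX^T$ and $\mathbb EX^TX$ are diagonal, with entries $Q\sum_jA_{ij}/w_{ij}\le12n\lambda_1^2$. By the matrix Bernstein inequality (Tropp, 2012), the average of $s$ independent copies has spectral error
$$O\Big(\lambda_1\sqrt{(n\ln n)/s}+\lambda_1(n\ln n)/s\Big)$$
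with high probability. For a suitable $s=O(n\ln n/\varepsilon^2)$, this is at most $\varepsilon\lambda_1/2$. Return a top eigenvector of the symmetric part of the average. ∎

## B Proof for block products

**Proof of Lemma 5.** We use the Count-Min guarantee (Cormode and Muthukrishnan, 2005). For every real vector $w\ge0$, $O(\zeta^{-1}\ln(n/\delta))$ oblivious random linear measurements give $\hat w$ with $\|\hat w-w\|_\infty\le\zeta\|w\|_1$, with probability $1-\delta$. We combine it with exponential scaling, as in Andoni (2017).

*Subset sums.* Put $\eta=\varepsilon/3$ and $\delta=\eta/100$. Fix a vector $a\ge0$ and a nonempty set $T$, and write $a(T)=\sum_{j\in T}a_j$. Let $\omega_j$ be independent standard exponentials and $w_j=a_j/\omega_j$.

All $\omega_j$ are at least $\delta/n$ with probability at least $1-\delta$. Also $\mathbb E[\omega_j^{-1};\,\omega_j\ge\delta/n]\le1+\ln(n/\delta)$. So, with probability at least $1-2\delta$,
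$$\|w\|_1\le\|a\|_1\big(1+\ln(n/\delta)\big)/\delta.$$
Count-Min with $D\cdot\mathrm{poly}(\ln n/\varepsilon)$ measurements then gives $\|\hat w-w\|_\infty\le\eta\|a\|_1/D$, with total failure probability at most $3\delta$.

The variable $\max_{j\in T}w_j$ has the law of $a(T)/\omega_1$. Each of the events $(\ln2)/\omega_1>1+\eta$ and $(\ln2)/\omega_1<1-\eta$ has probability at most $1/2-\eta/4$. Let $\hat a(T)$ be the median of $O(\ln n/\eta^2)$ independent copies of $(\ln2)\max_{j\in T}\hat w_j$. By Hoeffding's inequality, with probability $1-n^{-8}$,
$$|\hat a(T)-a(T)|\le\eta\,a(T)+\eta\|a\|_1/D.$$
Since $\eta\le1/3$, the quantity $\psi(T)=(\hat a(T)-\eta\|a\|_1/D)_+/(1-\eta)$ then satisfies
$$\big(a(T)-\|a\|_1/D\big)_+\le\psi(T)\le(1+\varepsilon)a(T).\tag{6}$$
Set $\psi(\emptyset)=0$. All measurements used have the form $a^TS_0$, where $S_0$ depends on neither $a$ nor $T$.

*The test matrix.* For each class $C$, include in $S$ the column $\mathbf 1_C$ and the columns of $\operatorname{diag}(\mathbf 1_C)S_0$. Let $a_{i,C}$ be row $i$ of $A$ restricted to $C$. Then $AS$ contains $\|a_{i,C}\|_1$ and $a_{i,C}^TS_0$, which determine an estimator $\psi_{i,C}$. With $T_t=\{j:y_j>t\}$, define
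$$\Psi(y)_i=\sum_{C\in\mathcal P}\int_0^\infty\psi_{i,C}(T_t)\,dt.$$

There are at most $n^3$ triples of a row, a class and a nonempty level set. So (6) holds for all of them with probability $1-n^{-5}$. Integrating the upper bound in (6) gives $\Psi(y)\le(1+\varepsilon)Ay$.

For the lower bound, remove mass $\|a_{i,C}\|_1/D$ from each $a_{i,C}$, in decreasing order of $y_j$. This defines a matrix $E\in\mathcal E$. The mass left on $T_t$ is exactly $(a_{i,C}(T_t)-\|a_{i,C}\|_1/D)_+$. Integrating the lower bound in (6) gives $\Psi(y)\ge(A-E)y\ge\Phi(y)$. ∎
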